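# On the Exchange Rate between Demonstrations and Reward Feedback in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with demonstrations. A learner receives $n$ reward-free trajectories from a demonstrator and may run $k$ episodes of its own, each ending with a noisy reward. Its goal is to match the demonstrator's value. The environment lies in a known class of $N$ models, while the demonstrator may be stochastic, suboptimal and arbitrarily complex.

We first examine the limits of this problem. Demonstrations alone leave a gap of order $\sqrt{\log N/n}$, and episodes alone leave a constant gap until $k$ is of order $N$. Existing guarantees that trade one resource for the other require a learnable demonstrator and tabular or linear dynamics.

We then remove these requirements and determine the optimal trade-off. For $n,k\ge\log N$ and constant confidence, the minimax gap is
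$$\Theta\left(\frac{\log N}{n\,\log\big(1+\sqrt{k/n}\big)}\right).$$
The upper bound holds for every finite model class and does not depend on the horizon or on the numbers of states and actions. The lower bound holds in contextual bandits once $N$ is polynomially large in the ratio of the two budgets. When both signals arrive in every round, our algorithm has regret $O(\log N)$ against an adaptive demonstrator, uniformly over time.

## 1 Introduction

This paper considers a learner that can both watch someone else perform a task and attempt the task itself. For example, a language model may be trained on answers written by people and on noisy scores given to its own answers. The written answers are unscored and of uneven quality. Two things make this difficult. The writers' behavior can be far more complicated than the notion of a good answer, so copying them may be hopeless. The set of possible answers is also too large for unguided trial and error.

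Each signal helps with the other's weakness. If the demonstrator does better than a learner that tries to predict its behavior, then its choices must be correlated with rewards about which the learner is uncertain. Those choices are then informative about the rewards, and the learner's own attempts are informative too. The demonstrator's advantage is therefore governed by a product of two errors, each of which one signal reduces.

We turn this observation into a tight account of how demonstrations and episodes substitute for one another.

### 1.1 Problem Setting

The sets of contexts, actions and observations are finite but arbitrarily large. An episode starts with a context $x$ drawn from an unknown distribution $\xi$ and produces a trajectory $\tau=(a_1,o_1,\dots,a_H,o_H)$. A *policy* $\pi$ specifies the law of each action given the context and the past. A *model* $M$ specifies the law of each observation given the context and the past, together with a mean reward $r_M(x,\tau)\in[0,1]$. No Markov property is assumed.

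Let $\pi(\tau|x)$ be the product of the action probabilities along $\tau$, and let $P_M(\tau|x)$ be the product of the observation probabilities. The value of $\pi$ in context $x$ is
$$J_M(\pi|x)=\sum_\tau \pi(\tau|x)P_M(\tau|x)\,r_M(x,\tau).$$
By Kuhn's theorem, the vectors $\pi(\cdot|x)$ form the convex hull of those of the deterministic policies. A convex combination is executed by drawing one of its components at the start of the episode. A *contextual bandit* is the case $H=1$ with no observation.

The learner knows a class $\mathcal M$ of at most $N$ models that contains the true model $M^*$, where $N\ge2$. It has two kinds of feedback.

- **Demonstrations:** $n\ge1$ independent pairs $(x,\tau)$ generated in $M^*$ by an unknown policy $\mu$, without rewards.
- **Episodes:** $k$ runs of adaptively chosen policies. Each reveals $(x,\tau)$ and a reward $Y\in[0,1]$ with conditional mean $r_{M^*}(x,\tau)$.

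Nothing is assumed about $\mu$. The learner outputs a policy $\widehat\pi$, which is judged by
$$\mathrm{Gap}=\mathbb E_{x\sim\xi}\big[J_{M^*}(\mu|x)-J_{M^*}(\widehat\pi|x)\big].$$

With known dynamics, demonstrations alone give a gap of $O(\sqrt{\log N/n})$ [7, 16]. Tiapkin et al. [17] showed that adding episodes gives a gap of order $1/\sqrt{nk}$, up to dimension, horizon and logarithmic factors. Their result covers tabular Markov decision processes (MDPs), and linear MDPs with a log-linear demonstrator. It relies on estimating $\mu$ and on an exploration method specific to these dynamics. This leaves the following question:

> *Can reward feedback substitute for demonstrations when the demonstrator cannot be learned and the environment cannot be explored efficiently, and if so, what is the optimal rate of exchange?*

### 1.2 Our Contributions

| Assumption | Feedback | Gap | Reference |
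|---|---|---|---|
| Reward class, known dynamics | Demonstrations | $O(\sqrt{\log N/n})$ | [7, 16] |
| $\mu$ lies in a known class $\Pi$ | Demonstrations | $O(\sqrt{\log\lvert\Pi\rvert/n})$ | [5] |
| Tabular, or linear with log-linear $\mu$ | Both | $\widetilde O(\mathrm{poly}/\sqrt{nk})$ | [17] |
| Model class | Both, $k\le\log N$ | $\Theta(\sqrt{\log N/n})$ | Thms. 1, 4 |
| Model class | Both, $\log N\le k\le n$ | $\Theta(\log N/\sqrt{nk})$ | Thms. 1, 4 |
| Model class | Both, $k\ge n$ | $\Theta\big(\log N/(n\log(ek/n))\big)$ | Thms. 2, 4 |

*Table 1: Gaps at constant confidence for $n\ge\log N$. Here "poly" depends on the horizon and the dimensions of the MDP. The lower bounds require the conditions on $N$ in Theorems 1 and 2.*

Our results answer both parts of the question.

- In Section 2, we prove lower bounds for all learners, including those that choose their episodes adaptively.
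- In Section 3, we match these bounds for every finite model class. In particular, $O(\log N/\varepsilon)$ demonstrations and as many episodes give gap $\varepsilon$, whereas demonstrations alone can require order $\log N/\varepsilon^2$.
- In Section 3.2, we show that the same method has bounded regret against an adaptive demonstrator.
- In Section 4, we give a closed-form algorithm for contextual bandits with the same trade-off.

### 1.3 Related Work

**Imitation Learning.** Matching a demonstrator's value using a reward class goes back to Abbeel and Ng [1] and Syed and Schapire [16]. Joshi et al. [7] obtain the rate $\log N/n$ in contextual bandits for an optimal demonstrator, which degrades to $\sqrt{\log N/n}$ for a general one. Chakraborty and Ma [3] study learners that return several responses. Rajaraman et al. [12] prove rates of order $1/n$, up to logarithms, in expectation for stochastic demonstrators in tabular MDPs. Foster et al. [5] give horizon-free bounds under a policy class, and Zhou et al. [19] give fast rates for regularized adversarial imitation. These learners do not observe rewards.

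**Combining Logged Data with Rewards.** The closest work is that of Tiapkin et al. [17], to whom the $1/\sqrt{nk}$ form of the trade-off is due. Their algorithms exploit the structure of the MDP, and we do not claim to improve their dimension factors. Hybrid reinforcement learning [15] uses logged data that include rewards, under coverage and structural conditions. Cheng et al. [4] match the logging policy at rate $n^{-1/2}$ when rewards are logged and that policy lies in a known class.

**Techniques.** Comparing regret with information is due to Russo and Van Roy [13]. We convert such a comparison into an algorithm through exploration by optimization [8, 9], using exponential moments as in Foster et al. [6]. One step of our proof is a form of the cut-and-paste and Pythagorean lemmas of communication complexity [2]. Bounding regret by the product of a strategy error and a payoff error, using another player's actions together with noisy payoffs, appears for matrix games in Maiti et al. [10]. Our main new ingredient is Lemma 1.

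## 2 Failure of simple designs and impossibility results

All instances in this section are contextual bandits with a known context distribution.

### 2.1 The failure of single-signal and cloning-based approaches

Suppose that one of $N$ actions has reward one, the others have reward zero, and the demonstrator plays the good action. A learner that ignores demonstrations has expected gap at least $1-(k+1)/N$ when the good action is uniformly random. A learner that ignores rewards is covered by Theorem 1 below with $k=0$.

The guarantee of [17] benefits from demonstrations through the divergence $\mathrm{KL}(\mu\|\widehat\mu)$ to a cloned policy $\widehat\mu$. In our setting this divergence need not be small. Take $2n$ equally likely contexts and $m$ actions, and let $\mu$ be a uniformly random deterministic policy. At least half of the contexts are unseen, so every estimator has expected divergence at least $\frac12\log m$.

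### 2.2 Impossibility result when episodes are scarce

**Theorem 1.** *Let $k'=\max\{k,\log N\}$. Suppose $k'\le n$ and $N\ge2^{14}(n/k')^2$. There is a class of $N$ models such that, for every learner, some model and demonstrator give*
$$\mathrm{Gap}\ge\frac{\log N}{200\sqrt{nk'}}$$
*with probability at least $1/2$.*

The demonstrator in the proof is slightly biased toward the better of two actions. The models are orthogonal, so one policy can reproduce this bias for only a short list of them. The data do not suffice to put the true model on that list. The proof is in Appendix B.1.

### 2.3 Impossibility result when demonstrations are scarce

Without structure, the rate $1/\sqrt{nk}$ does not persist for $k\gg n$.

**Theorem 2.** *Suppose $k\ge n\ge\log N$ and $N\ge5k/n$. There is a class of at most $N$ models such that, for every learner, some model and demonstrator give*
$$\mathrm{Gap}\ge\frac{\log N}{32\,n\log(5k/n)}$$
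*with probability at least $1/8$.*

The proof, in Appendix B.2, uses rare contexts that the demonstrations often miss and that have slightly too many actions to search. In both theorems the demonstrator belongs to a known class of at most $N$ policies, so knowing such a class would not improve the rates.

## 3 Algorithm for the Optimal Trade-off under Arbitrary Dynamics

Our algorithm maintains a distribution $w$ over models and never estimates $\mu$. In each round it tosses a biased coin, uses either one demonstration or one episode, and updates $w$. The output is the uniform mixture of its policies.

The design has three parts. We first bound the gap in a single round when the model is drawn from a known prior. We then remove the prior by a minimax argument, which gives a subroutine. Finally, we tune the subroutine to the two budgets.

Throughout this section the learner replaces $Y$ by a bit $y\sim\mathrm{Bernoulli}(Y)$. The law of $y$ is then determined by the model.

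### 3.1 The gap in a single round

Fix a context and omit it from the notation. Fix $\lambda\ge3$ and a distribution $w$ on $\mathcal M$ with positive entries. Define
$$u(z)=\lambda\big(1-z^{-1/\lambda}\big),\qquad D(\rho)=\sum_{M:\rho(M)>0}\rho(M)\,u\!\left(\frac{\rho(M)}{w(M)}\right).$$
The function $u$ is increasing and concave, with $u(1)=0$. The quantity $D(\rho)$ is a power divergence from $w$.

Take any prior $\nu$ on $\mathcal M$ and any policies $(\mu_M)_{M\in\mathcal M}$. Set
$$\pi=\sum_Mw(M)\mu_M,\qquad G=\sum_M\nu(M)\big[J_M(\mu_M)-J_M(\pi)\big].$$
Draw $M\sim\nu$ and consider two separate experiments.

1. Observe a trajectory $\tau$ of $\mu_M$ in $M$. Let $\rho_\tau$ be the posterior and put $I_{\rm dem}=\mathbb E\,D(\rho_\tau)$.
2. Observe an episode $(\tau,y)$ of $\pi$ in $M$. Let $\sigma_{\tau,y}$ be the posterior and put $I_{\rm own}=\mathbb E\,D(\sigma_{\tau,y})$.

**Lemma 1.** *For all such choices,*

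*(a)* $\;G\le5I_{\rm dem}+\min\big\{6\sqrt{I_{\rm dem}I_{\rm own}},\;2\sqrt{I_{\rm dem}}\big\}$,

*(b)* $\;G\le\dfrac{12}{\lambda}I_{\rm dem}+14\lambda e^{2\lambda}I_{\rm own}$.

Part (a) is the product of errors described in the introduction. Part (b) says that the coefficient of $I_{\rm dem}$ can be reduced further, at an exponential price in the coefficient of $I_{\rm own}$.

The proof, in Appendix C.1, compares the two posteriors on the same complete trajectory. The observation probabilities cancel in their ratio. No sum over time steps is needed, so the horizon does not appear.

### 3.2 Subroutine for an arbitrary demonstrator

Let $A>0$ and $B,\varepsilon\ge0$. Call $(\lambda,A,B,\varepsilon)$ *admissible* if $G\le AI_{\rm dem}+BI_{\rm own}+\varepsilon$ for every context and every choice of $w$, $\nu$ and $(\mu_M)$.

**Lemma 2.** *Fix admissible parameters, a context and a positive distribution $w$. There exist a policy $\pi$ and distributions $w_\tau,w_{\tau,y}\ge w/2$ on $\mathcal M$ such that, for every model $M$ and every policy $\mu$,*
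$$J_M(\mu)-J_M(\pi)-\varepsilon\le2A\,\mathbb E_{M,\mu}\,u\!\left(\frac{w_\tau(M)}{w(M)}\right)+2B\,\mathbb E_{M,\pi}\,u\!\left(\frac{w_{\tau,y}(M)}{w(M)}\right).\tag{1}$$

Thus a demonstrator can outperform the learner by more than $\varepsilon$ only if the weight of the true model tends to grow. Appendix C.2 proves the lemma and shows that (1) is a finite convex feasibility problem.

---

**Algorithm 1: Subroutine for arbitrary dynamics**

1. **Input:** admissible $(\lambda,A,B,\varepsilon)$. Let $w^1$ be uniform and let $p=A/(A+B)$.
2. **For** $t=1,2,\dots$:
   - For each context $x$, select by a fixed rule a solution of (1) with $w=w^t$. The selected policies define $\pi_t$. Solutions are computed only when needed.
   - With probability $p$, read a new demonstration $(x,\tau)$ and set $w^{t+1}=w_\tau$, using the solution for $x$.
   - Otherwise, run $\pi_t$, observe $(x,\tau,y)$ and set $w^{t+1}=w_{\tau,y}$, using the solution for $x$.

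---

The guarantee allows the context distribution $\xi_t$ and the demonstrator $\mu_t$ to change between rounds. They may depend on $M^*$, the past and $\pi_t$, but not on the current coin. Write
$$\Delta_t=\mathbb E_{x\sim\xi_t}\big[J_{M^*}(\mu_t|x)-J_{M^*}(\pi_t|x)\big].$$

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $T$,*
$$\sum_{t=1}^T\Delta_t\le\varepsilon T+2(A+B)\big(\log N+\lambda\log(1/\delta)\big).$$

*Proof.* Put $c=2\lambda(A+B)$. Apply (1) to $(M^*,\mu_t)$, average over $x\sim\xi_t$ and substitute the definition of $u$. Conditionally on the past,
$$\mathbb E\left[\left(\frac{w^t(M^*)}{w^{t+1}(M^*)}\right)^{1/\lambda}\right]\le1-\frac{\Delta_t-\varepsilon}{c}\le e^{-(\Delta_t-\varepsilon)/c}.$$
Hence
$$Z_T=\left(\frac{w^1(M^*)}{w^{T+1}(M^*)}\right)^{1/\lambda}\exp\left(\frac1c\sum_{t\le T}(\Delta_t-\varepsilon)\right)$$
is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $Z_T\le1/\delta$ for all $T$ with probability at least $1-\delta$. The claim follows from $w^1(M^*)\ge1/N$ and $w^{T+1}(M^*)\le1$. ∎

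By Lemma 1(a), the parameters $(3,8,3,0)$ are admissible. Taking each $\xi_t$ to be a point mass gives an online guarantee, in which the coin only selects the signal used for the update.

**Corollary 1.** *Suppose an adaptive adversary chooses the context and the demonstrator's policy in each round. Suppose the learner then sees its own episode and the demonstrator's reward-free trajectory. With probability at least $1-\delta$, for all $T$,*
$$\sum_{t=1}^T\Delta_t\le22\log N+66\log(1/\delta).$$

### 3.3 Invoking the subroutine with two budgets

We set $A=\gamma n$, $B=\gamma k$ and $\varepsilon=0$, where
$$(\lambda,\gamma)=\begin{cases}\left(3,\ \dfrac5n+\dfrac3{\sqrt{nk}}\right)&\text{if }k<e^9n,\\[3mm]\left(\dfrac13\log\dfrac kn,\ \dfrac{36}{n\log(k/n)}\right)&\text{if }k\ge e^9n.\end{cases}\tag{2}$$
We run $T=\lfloor(n+k)/2\rfloor$ rounds and output the uniform mixture of $\pi_1,\dots,\pi_T$. If a budget is about to be exceeded, we stop and output an arbitrary policy. When $k$ is very small, we instead use $B=0$ and a positive $\varepsilon$.

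**Theorem 4.** *Let $\delta\in(0,1)$ and $L=\log(3N/\delta)$. For every model class, each of the following bounds is attained with probability at least $1-\delta$, for every $M^*$, $\xi$ and $\mu$, using parameters that depend only on $n,k,N,\delta$.*

*(i) For any $k\ge0$:* $\ \mathrm{Gap}\le37\sqrt{L/n}$.

*(ii) For $1\le k\le n$:* $\ \mathrm{Gap}\le144\,L/\sqrt{nk}$.

*(iii) For $k\ge n$:* $\ \mathrm{Gap}\le\dfrac{480\log N}{n\log(ek/n)}+\dfrac{144\log(3/\delta)}{n}$.

The proof is in Appendix C.3.

**Remark 1:** Fix $\delta<1/8$ and let $k'=\max\{k,\log N\}$. Suppose $n\ge\log N$ and $N\ge2^{14}\max\{n/k',k'/n\}^2$. Theorems 1, 2 and 4 show that the minimax gap over classes of size at most $N$ is
$$\Theta\left(\frac{\log N}{n\log(1+\sqrt{k'/n})}\right).$$

**Remark 2:** Infinite classes can be handled by covering. Suppose some $M\in\mathcal M$ gives $(\tau,y)$ a law within total variation $\varepsilon_0$ of the true law, for every context and policy. By coupling, Theorem 4 holds with $2\varepsilon_0$ added to the gap and $(n+k)\varepsilon_0$ added to the failure probability.

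## 4 Closed-Form Algorithm for Contextual Bandits

The convex problem in Algorithm 1 is large. In contextual bandits it can be replaced by an explicit rule, whose cost per round is linear in $N$ times the number of actions. Here a model is a reward function $r(x,a)$.

If $k\le120n$, set $\lambda=1$ and $\theta=\sqrt{k/(480n)}$. Otherwise set $\theta=1/2$ and $\lambda=\log_{160}(4k/(3n))$. Define
$$\psi(d)=(1-\theta d)^{-\lambda},\qquad\kappa=\psi''(1)/\psi'(-1).$$

---

**Algorithm 2: Mean-plus-variance rule**

1. Set $W(r)=1$ for all $r\in\mathcal M$.
2. **For** $t=1,\dots,T=\lfloor(n+k)/2\rfloor$:
   - Let $\pi_t(x)$ be an action maximizing $\mathbb E[r(x,a)]+\kappa\operatorname{Var}[r(x,a)]$, where $r$ is drawn proportionally to $W$.
   - With probability $n/(n+k)$, read a new demonstration $(x,b)$ and multiply each $W(r)$ by $\psi\big(r(x,b)-r(x,\pi_t(x))\big)$.
   - Otherwise, run $\pi_t$, observe $(x,a,Y)$ and multiply each $W(r)$ by $\exp\big(-(r(x,a)-Y)^2\big)$.
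3. Output the uniform mixture of $\pi_1,\dots,\pi_T$. An exhausted budget is handled as in Section 3.3.

---

The demonstration update is a variant of the multiplicative updates in [7, 16]. Combining a squared loss with a reward-dependent tilt resembles Feel-Good Thompson sampling [18], and a variance bonus appears in K-learning [11].

**Theorem 5.** *If $\min\{n,k\}\ge6\log(4/\delta)$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Gap}\le\frac3{\theta n}\left(\frac{\log N}{\lambda}+2\log\frac4\delta\right).$$

These are the rates of Theorem 4(ii) and (iii), up to constants. The proof is in Appendix D.

## 5 Conclusion & Future Works

We determined the minimax rate of exchange between reward-free demonstrations and reward feedback, assuming only a realizable model class. For $\log N\le k\le n$, the gap depends on the product $nk$. Beyond that range, further episodes help only logarithmically in the worst case.

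Several questions remain. Algorithm 1 is a statistical result, since its convex problem has size at least exponential in the horizon, and Algorithm 2 still enumerates the class. Oracle-efficient versions would be valuable. Our lower bounds concern constant confidence and do not cover classes that are small relative to the ratio of the budgets. Finally, we do not know the corresponding trade-off when only a class of value functions is given.

## References

1. P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
2. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
3. C. Chakraborty, C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291.
4. C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
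5. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
6. D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
7. N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.
8. T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
9. T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
10. A. Maiti, K. Jamieson, L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.
11. B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.
12. N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
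13. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
14. M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.
15. Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. ICLR, 2023.
16. U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
17. D. Tiapkin, D. Belomestny, D. Calandriello, É. Moulines, R. Munos, A. Naumov, P. Perrault, M. Valko, P. Ménard. Demonstration-regularized RL. ICLR, 2024.
18. T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.
19. H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

# Appendix

## A Technical results

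We use three standard facts.

- **Minimax theorem** [14]. Consider finitely many continuous concave functions on a nonempty compact convex set. If every convex combination of them is nonnegative somewhere, then there is a point where all of them are nonnegative.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- **Chernoff bound.** A binomial variable with mean at most $m/2$ exceeds $m$ with probability at most $e^{-m/6}$.

For distributions $\rho,\sigma$ and a function $g$, write $\rho(g)=\sum\rho g$ and $h^2(\rho,\sigma)=\sum(\sqrt\rho-\sqrt\sigma)^2$. By Cauchy–Schwarz, total variation distance is at most $h$.

**Lemma 3.** *Let $\lambda\ge3$, $K=e^\lambda$ and $|g|\le1$. For all distributions $\rho,\sigma$ on $\mathcal M$:*

*(i)* $h^2(\rho,w)\le D(\rho)$, *and* $\rho(\{M:\rho(M)>Kw(M)\})\le4D(\rho)/\lambda$.

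*(ii)* $\rho(g)-w(g)\le\frac4\lambda D(\rho)+\frac{\lambda K}4w(g^2)$.

*(iii)* $\rho(g)-\sigma(g)\le h^2(\rho,\sigma)+2h(\rho,\sigma)\sqrt{\sigma(g^2)}$.

*Proof.* Let $\varphi(z)=zu(z)-z+1$, with $\varphi(0)=1$. Then $D(\rho)=\sum w\,\varphi(\rho/w)$.

The derivative of $u(z)$ in $\lambda$ is $1-(1+s)e^{-s}\ge0$, where $s=(\log z)/\lambda$. Comparing with $\lambda=2$ gives $\varphi(z)\ge(\sqrt z-1)^2$. For $z>K$ we also have
$$\varphi(z)\ge z\big(\lambda(1-1/e)-1\big)\ge\lambda z/4.$$
These two bounds prove (i).

For $z\le K$,
$$|z-1||g|\le2\sqrt K\,|\sqrt z-1|\,|g|\le\tfrac4\lambda\varphi(z)+\tfrac{\lambda K}4g^2.$$
For $z>K$, we have $|z-1||g|\le z\le\frac4\lambda\varphi(z)$. Taking $z=\rho/w$ and averaging under $w$ proves (ii).

For (iii), write $\rho-\sigma=(\sqrt\rho-\sqrt\sigma)^2+2\sqrt\sigma(\sqrt\rho-\sqrt\sigma)$ and apply Cauchy–Schwarz. ∎

## B Lower bounds

### B.1 Scarce episodes (Proof of Theorem 1)

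Let $c=(\log N)/k'\le1$ and $b=\sqrt{k'/(32n)}$. With probability $c$ the context is uniform on $\{-1,1\}^N$, and otherwise it is the zero vector. The actions are $\pm1$ and rewards are Bernoulli. Instance $j\in[N]$ has
$$r_j(x,a)=\frac12+\frac{ax_j}{16},\qquad\mu_j(a|x)=\frac{1+b\,ax_j}2.$$

For the output policy, let $z_j=\mathbb E[ax_j\mid x\ne0]$. Its gap in instance $j$ is $c(b-z_j)/16$. The coordinates $x_j$ are orthonormal on the cube, so Bessel's inequality gives $\sum_jz_j^2\le1$. Hence the list $\Lambda=\{j:z_j\ge b/2\}$ has size at most
$$4/b^2=128n/k'\le\sqrt N.$$

Let $\mathbb P_j$ be the law of the data and output in instance $j$. Let $\mathbb P_0$ be their law when the demonstrator is uniform and every reward has mean $1/2$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+s)\|\mathrm{Ber}(\frac12))\le4s^2$. The chain rule therefore gives, for any adaptive learner,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le ncb^2+\frac{kc}{64}\le\frac{\log N}{16}.$$

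Let $\bar p=\frac1N\sum_j\mathbb P_j(j\in\Lambda)$. The corresponding average under $\mathbb P_0$ is at most $N^{-1/2}$. Data processing, applied to the event $\{j\in\Lambda\}$ with $j$ uniform, yields
$$\bar p\log\sqrt N-\log2\le\frac{\log N}{16}.$$
Since $N\ge2^{14}$, this gives $\bar p\le\frac18+\frac17<\frac12$. So for some $j$, with probability at least $1/2$, we have $j\notin\Lambda$. On this event,
$$\mathrm{Gap}\ge\frac{cb}{32}\ge\frac{\log N}{200\sqrt{nk'}}.\qquad∎$$

### B.2 Scarce demonstrations (Proof of Theorem 2)

Use $m=\lceil4k/n\rceil\le5k/n$ actions and put $d=\lfloor\log N/\log m\rfloor$. The hypotheses give $1\le d\le n$. Each context $i\in[d]$ has probability $1/(2n)$. The remaining mass is on a context where rewards are zero and the demonstrator plays a fixed action.

For $s\in[m]^d$, the reward in context $i$ is $\mathbf 1\{a=s_i\}$ and the demonstrator plays $s_i$. There are $m^d\le N$ instances, and
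$$\mathrm{Gap}=\frac1{2n}\sum_{i=1}^d\big(1-\widehat\pi(s_i|i)\big)\in\left[0,\frac d{2n}\right].$$

Draw $s$ uniformly and fix $i$. The event $E_i$ that no demonstration has context $i$ has probability $(1-\frac1{2n})^n\ge\frac12$. On $E_i$, consider a second run of the learner with the same contexts and internal randomness, but with all rewards in context $i$ replaced by zero.

The second run is independent of $s_i$. It tries at most $k/(2n)$ actions in context $i$ in expectation. The real run coincides with it unless $s_i$ is one of these actions. Therefore
$$\mathbb E[\widehat\pi(s_i|i)\mid E_i]\le\frac{k/(2n)+1}{m}\le\frac12.$$
It follows that $\mathbb E[\mathrm{Gap}]\ge d/(8n)$. Since the gap is at most $d/(2n)$, it is at least $d/(16n)$ with probability at least $1/8$. The same holds for some fixed $s$. Finally, $d\ge\log N/(2\log(5k/n))$. ∎

## C Analysis under arbitrary dynamics

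### C.1 The single-round inequalities (Proof of Lemma 1)

Let $q(\tau)$ and $Q(\tau)$ be the probabilities of $\tau$ in the first and second experiments. Let $\sigma_\tau$ be the posterior in the second experiment before $y$ is revealed. Bayes' rule gives
$$q(\tau)\rho_\tau(M)=\nu(M)\mu_M(\tau)P_M(\tau),\qquad Q(\tau)\sigma_\tau(M)=\nu(M)\pi(\tau)P_M(\tau).\tag{3}$$
All sums over $\tau$ below are restricted to $q(\tau)>0$. Since $\pi\ge w(M)\mu_M$, such a trajectory has $Q(\tau)>0$, and $\sigma_\tau(M)>0$ whenever $\rho_\tau(M)>0$.

We suppress $\tau$ and regard $r$ as the function $M\mapsto r_M(\tau)$. Define
$$\alpha=\rho/w,\quad\beta=\sigma/w,\quad f=r-\sigma(r),\quad v=\sigma(f^2),\quad s=h^2(\sigma,w).$$
Thus $w(\alpha)=w(\beta)=1$, $|f|\le1$, $\sigma(f)=0$ and $v\le1/4$. We set $\alpha/\beta=0$ where $\beta=0$.

**Step 1: Decomposing the gap.** Trajectories with $q=0$ contribute nonpositively to $G$. Each other trajectory contributes $q\rho(r)-Q\sigma(r)$. Considering $q\ge Q$ and $q<Q$ separately gives
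$$G\le\sum_\tau(q-Q)_++\sum_\tau\min\{q,Q\}\,\rho(f).\tag{4}$$

By (3), $q\rho(M)/(Q\sigma(M))=\mu_M(\tau)/\pi(\tau)$ whenever $\sigma(M)>0$. Multiply by $w(M)$ and sum over these $M$. Since $\pi=\sum_Mw(M)\mu_M$, the right side sums to at most one. Hence
$$w(\alpha/\beta)\le Q/q.\tag{5}$$

**Step 2: What an episode reveals.** Let $\ell_M=\mathrm{Ber}(r_M(\tau))$ and $\bar\ell=\mathrm{Ber}(\sigma(r))$. Then $\bar\ell(y)\sigma_{\tau,y}(M)=\sigma(M)\ell_M(y)$. By Lemma 3(i),
$$\begin{aligned}\mathbb E[D(\sigma_{\tau,y})\mid\tau]&\ge\sum_{M,y}\Big(\sqrt{\sigma(M)\ell_M(y)}-\sqrt{w(M)\bar\ell(y)}\Big)^2\\&=s+\sum_M\sqrt{\sigma(M)w(M)}\;h^2(\ell_M,\bar\ell)\\&\ge s+w(\sqrt\beta f^2).\end{aligned}$$
Since $\beta\le(\sqrt\beta-1)^2+2\sqrt\beta$, we have $v\le s+2w(\sqrt\beta f^2)$. Therefore
$$\sum_\tau Q\,(s+v)\le2I_{\rm own}.\tag{6}$$

**Step 3: Part (a).** Let $E=w\big((\sqrt{\alpha/\beta}-\sqrt\beta)^2\big)$. Expanding the square gives
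$$w(\alpha/\beta)=E+2w(\sqrt\alpha)-1=E+1-h^2(\rho,w).$$
Together with (5) and Lemma 3(i), this yields
$$q-Q+qE\le qD(\rho).$$
Here $E\ge0$, and $\sum_\tau(q-Q)\ge0$ because $\sum_\tau q=1$. Consequently,
$$\sum_\tau(q-Q)_+\le I_{\rm dem},\qquad\sum_\tau qE\le I_{\rm dem}.\tag{7}$$

Factoring differences of squares gives the pointwise bounds
$$|\sqrt\alpha-\alpha^{1/4}|\le|\sqrt\alpha-1|,\qquad|\alpha^{1/4}-\sqrt\beta|\le|\sqrt{\alpha/\beta}-\sqrt\beta|.$$
Both sides of the second bound vanish when $\beta=0$. Thus $h^2(\rho,\sigma)\le2h^2(\rho,w)+2E$, and (7) gives
$$\sum_\tau q\,h^2(\rho,\sigma)\le4I_{\rm dem}.$$
By Lemma 3(iii), the bound $\min\{q,Q\}\le\sqrt{qQ}$ and Cauchy–Schwarz,
$$\sum_\tau\min\{q,Q\}\rho(f)\le4I_{\rm dem}+4\sqrt{I_{\rm dem}\textstyle\sum_\tau Qv}.$$
By (6), $\sum_\tau Qv\le\min\{2I_{\rm own},1/4\}$. Substituting this and (7) into (4) proves (a).

**Step 4: Part (b).** Put $K=e^\lambda$. We start with the second sum in (4). Lemma 3(iii) gives $w(f)\le s+2\sqrt{sv}\le2(s+v)$. The inequality $1\le2\beta+2(\sqrt\beta-1)^2$ gives $w(f^2)\le2(s+v)$. Using Lemma 3(ii) and $2+\lambda K/2\le\lambda K^2$, we obtain
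$$\min\{q,Q\}\rho(f)\le\tfrac4\lambda qD(\rho)+\lambda K^2Q(s+v).\tag{8}$$

For the first sum, we claim that
$$(q-Q)_+\le\tfrac8\lambda qD(\rho)+6\lambda K^2Qs.\tag{9}$$

*Case 1: $q\le4KQ$.* Let $g=\min\{\beta-1,1\}$. Then $|g|\le1$, $w(g)\le0$ and $g^2\le6(\sqrt\beta-1)^2$. Also $\alpha/\beta\ge\alpha(1-g)$, because $1/\beta\ge\max\{2-\beta,0\}$ for $\beta>0$. By (5) and Lemma 3(ii),
$$1-Q/q\le\rho(g)\le\rho(g)-w(g)\le\tfrac4\lambda D(\rho)+\tfrac32\lambda Ks.$$
Multiplying by $q$, and using $q\le4KQ$ in the last term, proves (9).

*Case 2: $q>4KQ$.* Cauchy–Schwarz and (5) give $w(\sqrt\alpha)\le\sqrt{w(\alpha/\beta)\,w(\beta)}\le\sqrt{Q/q}$. Hence
$$\rho(\{\alpha\le K\})\le\sqrt K\,w(\sqrt\alpha)<\tfrac12.$$
Lemma 3(i) now gives $4D(\rho)/\lambda\ge1/2$. So $q\le\frac8\lambda qD(\rho)$, which proves (9).

Summing (8) and (9) over $\tau$ and applying (4) and (6),
$$G\le\tfrac{12}\lambda I_{\rm dem}+7\lambda K^2\sum_\tau Q(s+v)\le\tfrac{12}\lambda I_{\rm dem}+14\lambda e^{2\lambda}I_{\rm own}.\qquad∎$$

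### C.2 Removing the prior (Proof of Lemma 2)

Introduce the variables $\zeta_{\tau,y}=\pi(\tau)w_{\tau,y}$. The triples $(\pi,(w_\tau),(\zeta_{\tau,y}))$ range over the compact polytope in which $\pi$ is a policy and
$$w_\tau\ge\frac w2,\quad\sum_Mw_\tau(M)=1,\quad\zeta_{\tau,y}\ge\frac{\pi(\tau)w}2,\quad\sum_M\zeta_{\tau,y}(M)=\pi(\tau).$$
When $\pi(\tau)=0$, we take $w_{\tau,y}=w$.

Let $F_{M,\mu}$ be the right side of (1) minus its left side. Its episode term is a nonnegative combination of the functions
$$\pi(\tau)\,u\!\left(\frac{\zeta_{\tau,y}(M)}{\pi(\tau)w(M)}\right).$$
These are perspectives of a concave function, so they are jointly concave. They extend continuously by zero at $\pi(\tau)=0$, because the argument of $u$ stays in $[1/2,1/w(M)]$. The remaining terms are concave or affine. Hence $F_{M,\mu}$ is continuous and concave on the polytope. It is affine in $\mu$, so it suffices to consider the finitely many deterministic policies.

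Take any distribution over pairs $(M,\mu)$ with $\mu$ deterministic. Let $\nu$ be its marginal on models. Let $\mu_M$ be the conditional average policy, chosen arbitrarily if $\nu(M)=0$. The average of the functions $F_{M,\mu}$ is then $\sum_M\nu(M)F_{M,\mu_M}$. Choose
$$\pi=\sum_Mw(M)\mu_M,\qquad w_\tau=\frac{w+\rho_\tau}2,\qquad w_{\tau,y}=\frac{w+\sigma_{\tau,y}}2,$$
and use $w$ on outcomes of probability zero.

Concavity gives $u((1+z)/2)\ge u(z)/2$ for $z>0$. Given the outcome of either experiment, $M$ is distributed according to the corresponding posterior. Therefore, at this point,
$$\sum_M\nu(M)F_{M,\mu_M}\ge AI_{\rm dem}+BI_{\rm own}+\varepsilon-G\ge0.$$
The minimax theorem now gives a point at which every $F_{M,\mu}$ is nonnegative. ∎

### C.3 Tuning the subroutine (Proof of Theorem 4)

The gap of the uniform mixture is $\frac1T\sum_{t\le T}\Delta_t$, and every gap is at most one.

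**Part (i).** Let $\varepsilon=\sqrt{L/n}$, which we may assume is at most one. Since $2\sqrt I\le I/\varepsilon+\varepsilon$, Lemma 1(a) shows that $(3,5+1/\varepsilon,0,\varepsilon)$ is admissible. Here $p=1$, and we run $T=n$ rounds. Theorem 3 gives
$$\mathrm{Gap}\le\varepsilon+6(5+1/\varepsilon)L/n=7\varepsilon+30\varepsilon^2\le37\varepsilon.$$

**Parts (ii) and (iii).** If $k<6\log(3/\delta)$, then (ii) follows from (i), because $37\sqrt6<144$. If $n<6\log(3/\delta)$, then the bound in (iii) exceeds one. We may therefore assume $\min\{n,k\}\ge6\log(3/\delta)$.

The first choice in (2) is admissible by Lemma 1(a) and
$$6\sqrt{I_{\rm dem}I_{\rm own}}\le\frac{3(nI_{\rm dem}+kI_{\rm own})}{\sqrt{nk}}.$$
The second choice has $A=12/\lambda$ and $B=12e^{3\lambda}/\lambda$. It is admissible by Lemma 1(b), because $e^\lambda\ge\frac76\lambda^2$ for $\lambda\ge3$.

Consider a run of $T$ rounds with unlimited budgets. The numbers of demonstrations and episodes it uses are binomial, with means at most $n/2$ and $k/2$. By the Chernoff bound, it respects both budgets with probability at least $1-2\delta/3$. In that case it coincides with the actual run.

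Apply Theorem 3 with failure probability $\delta/3$, and use $T\ge(n+k)/3$. With probability at least $1-\delta$,
$$\mathrm{Gap}\le6\gamma\big(\log N+\lambda\log(3/\delta)\big).$$

- If $k\le n$, then $\lambda=3$ and $\gamma\le8/\sqrt{nk}$. This gives (ii).
- If $n\le k<e^9n$, then $\lambda=3$, $\gamma\le8/n$ and $\log(ek/n)\le10$. This gives (iii).
- If $k\ge e^9n$, then $\gamma\lambda=12/n$ and $\gamma\le40/(n\log(ek/n))$. This also gives (iii). ∎

## D Analysis for contextual bandits (Proof of Theorem 5)

Let $r^*$ be the true reward and let $p=n/(n+k)$. Both parameter choices satisfy $\lambda\ge1$, $\theta\le1/2$ and $160^\lambda\theta^2=k/(3n)$. The functions $\psi$, $\psi'$ and $\psi''$ are positive and increasing on $[-1,1]$.

Fix a round and a context $x$, and let $a=\pi_t(x)$. Means and variances over $r$ refer to the normalized current weights. For any action $b$, let $v_b=\operatorname{Var}[r(x,b)]$.

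**Demonstration rounds.** Let $b$ be the demonstrated action, and put $d=r(x,b)-r(x,a)$ and $\bar d=\mathbb E_r d$. The choice of $a$ gives $\bar d\le\kappa(v_a-v_b)$. Hence
$$\bar d_+\le\kappa v_a,\qquad\psi''(1)v_b\le\psi''(1)v_a-\psi'(-1)\bar d.$$
Taylor's theorem and $\operatorname{Var}(d)\le2(v_a+v_b)$ give
$$\mathbb E_r\psi(d)\le\psi(\bar d)+\psi''(1)(v_a+v_b)\le\psi(\bar d)-\psi'(-1)\bar d+2\psi''(1)v_a.$$
By the mean value theorem, $\psi(\bar d)-\psi'(-1)\bar d\le1+(\psi'(1)-\psi'(-1))\bar d_+$. Therefore
$$\mathbb E_r\psi(d)\le1+\psi''(1)\left(1+\frac{\psi'(1)}{\psi'(-1)}\right)v_a.$$

The coefficient of $v_a$ is at most $\theta^2\lambda(\lambda+1)2^{\lambda+2}(1+3^{\lambda+1})$. This expression equals $160\theta^2$ at $\lambda=1$. Its logarithmic derivative in $\lambda\ge1$ is at most $\frac32+\log6<\log160$. It is thus at most $160^\lambda\theta^2$, and
$$\mathbb E_r\psi(d)\le1+\frac k{3n}v_a.\tag{10}$$

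**Episode rounds.** Let $g=r(x,a)-r^*(x,a)$. Then
$$(r(x,a)-Y)^2-(r^*(x,a)-Y)^2=g^2-2g\big(Y-r^*(x,a)\big).$$
Hoeffding's lemma, together with $|g|\le1$ and $\mathbb E_rg^2\ge v_a$, gives
$$\mathbb E_Y\mathbb E_r\,e^{-(r(x,a)-Y)^2+(r^*(x,a)-Y)^2}\le\mathbb E_re^{-g^2/2}\le1-\frac{\mathbb E_rg^2}3\le1-\frac{v_a}3.\tag{11}$$

**Combining the rounds.** Consider a run with unlimited budgets. Let $\Phi_t$ be the average weight after round $t$, multiplied by $\exp\big((r^*(x,a)-Y)^2\big)$ for each episode run so far. The context has the same law in both kinds of round, and $pk/n=1-p$. So (10) and (11) show that $\Phi_t$ is a nonnegative supermartingale with $\Phi_0=1$.

Let $d_t^*=r^*(x,b)-r^*(x,\pi_t(x))$ in demonstration rounds, and let $d_t^*=0$ otherwise. Keeping only the term for $r^*$ gives $\Phi_T\ge\frac1N\prod_{t\le T}(1-\theta d_t^*)^{-\lambda}$. With probability at least $1-\delta/4$, therefore,
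$$-\sum_{t\le T}\log(1-\theta d_t^*)\le\frac{\log(4N/\delta)}\lambda.$$

The conditional mean of $1-\theta d_t^*$ is $1-p\theta\Delta_t\le e^{-p\theta\Delta_t}$. Hence $\prod_{t\le T}(1-\theta d_t^*)e^{p\theta\Delta_t}$ has expectation at most one, and it is at most $4/\delta$ with probability at least $1-\delta/4$. On both events,
$$p\theta\sum_{t\le T}\Delta_t\le\frac{\log N}\lambda+2\log\frac4\delta.$$
By the Chernoff bound, both budgets are respected with probability at least $1-\delta/2$. Dividing by $p\theta T$ and using $pT\ge n/3$ completes the proof. ∎
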